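# One Rewiring for Every Budget and the Whole Laplacian Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Rewiring reduces oversquashing in graph neural networks by adding edges that improve a spectral quantity, usually the spectral gap or the total effective resistance. We show that neither the quantity nor the number of edges has to be chosen in advance. For fixed $\varepsilon>0$ and any connected graph, we compute in polynomial time one ordering of the missing edges. For every $k$, its first $(1+\varepsilon)k$ edges are within a constant factor of the best $k$ edges for both the spectral gap and the total resistance. They are within $O(\log k)$ for every symmetric norm of the inverse spectrum, and for every individual eigenvalue after its index is doubled. The extra edges, the logarithm and the doubling are all necessary. In particular, with exactly $k$ edges the spectral gap and the total resistance can conflict by a factor $\Omega(k^{1/3})$. We also determine how the loss can be distributed: losing $O(\ell_a)$ on the eigenvalues with indices in $[2^a,2^{a+1})$ is achievable on all graphs if and only if $\sum_a1/\ell_a<\infty$.

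## 1. Introduction

A message passing graph neural network (GNN) moves information along the edges of its input. Bottlenecks in the graph therefore limit the influence of distant nodes on each other, an effect called *oversquashing* (Alon & Yahav, 2021; Topping et al., 2022). A common remedy is to *rewire* the graph by adding a few edges. The FoSR method chooses them to raise the spectral gap (Karhadkar et al., 2023). Black et al. (2023) and Di Giovanni et al. (2023) related oversquashing to effective resistance, and Black et al. proposed Greedy Total Resistance (GTR) rewiring.

Black et al. argued that the whole Laplacian spectrum matters for oversquashing, and not only its first nonzero eigenvalue. They asked how the two objectives differ and whether good edges can be found with an approximation guarantee. They also found that the number of added edges must be tuned for each dataset. These points lead to a common question: *can one rewiring be nearly optimal for all parts of the spectrum and all budgets at once?* We answer this question with matching upper and lower bounds.

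**Contributions.**

- In Section 3.1, we state that every graph has a *universal ordering* of its missing edges, whose prefixes compete with every rewiring on the whole spectrum. We also show that polynomially many computable rewirings cover every achievable spectrum with constant loss.
- In Sections 3.2 and 3.3, we show that each relaxation in the universal guarantee is necessary, and we characterize the achievable losses.
- In Section 4, we construct the ordering in deterministic polynomial time.

Proofs omitted from the main text are given in the appendices.

**More on related work.** Adding $k$ edges optimally is NP-hard for the spectral gap (Mosk-Aoyama, 2008) and for the total resistance (Kooij & Achterberg, 2023). Convex relaxations go back to Ghosh & Boyd (2006) and Ghosh et al. (2008). Siami & Motee (2018) studied edge addition for general spectral measures. Kolla et al. (2010) gave the first approximation guarantee for the gap, with a quadratic loss.

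The closest results are by Yalamanchili & Bhaskara. They approximate the optimal gap within a factor $24$ using $O(k)$ edges (2026a, Theorem 1.1). With a different algorithm and $(2+\varepsilon)k$ edges, they approximate the optimal average resistance within a factor $O(1/\varepsilon)$ plus an additive $2$ (2026b). Each algorithm serves one objective at one budget. Restricted to either objective, our theorem lowers the budget in their statements to $(1+\varepsilon)k$ and has no additive term, although our constant is larger. We know of no earlier guarantee of this kind for the higher eigenvalues, for several objectives together, or for all budgets.

Guarantees for all norms or all budgets are familiar in clustering and load balancing (Mettu & Plaxton, 2003; Goel & Meyerson, 2006). From that area we borrow the guessing of a coarse cost profile (Chakrabarty & Swamy, 2019) and ordering by reverse deletion (Chrobak et al., 2006). The use of capacities and harmonic functions to study small eigenvalues is classical (e.g., Bovier et al., 2002). Our rounding step is the barrier method of Batson et al. (2012), in essentially the form of Yalamanchili & Bhaskara (2026a, Lemma 4.1). That paper also replaces parallel edges by paths of length two, as we do. The main new tools here are Lemmas 4.1 and 4.4, which control the *number* of small eigenvalues at all scales simultaneously.

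## 2. Background

### 2.1. Matrices and Spectra

Let $G=(V,E)$ be a connected, simple, unweighted graph on $n\ge2$ vertices. Its Laplacian $L$ has eigenvalues $0=\sigma_1<\sigma_2\le\dots\le\sigma_n$, and the nonzero ones lie in $[n^{-2},n]$. Write $\mathcal E(f)=f^TLf$ and $\Pi=I-11^T/n$. Logarithms are to base $2$.

The ***relaxation times*** of $G$ are $\tau_j(G)=1/\sigma_{j+1}(G)$ for $1\le j<n$. They form the vector $\tau(G)$, and we put $\tau_j=0$ for $j\ge n$. A ***rewiring*** is a set $F$ of missing edges. By interlacing,
$$\tau_{j+|F|}(G)\le\tau_j(G+F)\le\tau_j(G).\tag{1}$$

A ***symmetric norm*** is a norm that is invariant under permutations and sign changes of the coordinates. Such norms are monotone on nonnegative vectors. For example, $\|\tau\|_\infty$ is the inverse spectral gap, $n\|\tau\|_1$ is the total resistance $R_{\rm tot}$, and $n\|\tau\|_2^2$ is the sum of all squared biharmonic distances. A *Ky Fan norm* sums a fixed number of the largest coordinates. If $a\geq0$ is nonincreasing, then splitting it into odd and even coordinates shows, for every symmetric norm, that
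$$a_{2j-1}\le b_j\ \text{ for all } j\quad\Longrightarrow\quad\|a\|\le2\|b\|.\tag{2}$$

Suppose $g_1,\dots,g_r$ are nonzero functions with disjoint supports on any graph. Each edge meets at most two supports, so
$$\mathcal E\Big(\sum_i\alpha_ig_i\Big)\le2\sum_i\alpha_i^2\mathcal E(g_i),\qquad\text{and hence}\qquad\sigma_r\le2\max_i\frac{\mathcal E(g_i)}{\|g_i\|^2}.\tag{3}$$
Norms of functions on $V$ are always Euclidean.

For $A\succeq0$ and $\lambda>0$, let $\nu(A,\lambda)$ be the number of negative eigenvalues of $A-\lambda\Pi$. It is the largest dimension of a subspace whose nonzero vectors satisfy $f^TAf<\lambda\|\Pi f\|^2$. It is also the smallest codimension of a subspace on which $f^TAf\ge\lambda\|\Pi f\|^2$. With $L_F$ the Laplacian of $F$, put
$$N_F(\lambda)=\nu(L+L_F,\lambda)=\#\{j:\tau_j(G+F)>1/\lambda\}.$$

### 2.2. Virtual Nodes

As an intermediate object we use a *virtual node* (cf. Gilmer et al., 2017), joined to each vertex $v$ with conductance $x_v\ge0$. When $x$ is integral, we view it as a multiset of $|x|=\sum_vx_v$ unit ***links***. Define
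$$\mathcal E_x(f)=\mathcal E(f)+\sum_vx_vf(v)^2,\qquad f^TL_xf=\min_{a\in\mathbb R}\mathcal E_x(f-a1).$$
The matrix $L_x$ is the Laplacian of a connected weighted graph on $V$. Let $\tau(x)$ be its vector of relaxation times. Then
$$\nu_x(\lambda):=\nu(L+\operatorname{diag}x,\lambda)=\nu(L_x,\lambda)=\#\{j:\tau_j(x)>1/\lambda\}.$$
For the middle equality, note that $L_x\preceq L+\operatorname{diag}x$, and that subtracting the minimizing $a1$ is a linear map that preserves $\Pi f$. Finally, for $0<p\le1$,
$$x\ge py\quad\Longrightarrow\quad\tau_j(x)\le\tau_j(y)/p\ \text{ for all } j.\tag{4}$$

## 3. Rewiring and the Whole Spectrum

### 3.1. A Universal Ordering

**Theorem 3.1.** *For every $\varepsilon\in(0,1]$ there are a constant $\Gamma=\Gamma(\varepsilon)$ and a deterministic polynomial-time algorithm with the following property. The input is a connected graph $G$, positive numbers $\ell_0,\ell_1,\dots$ with $\sum_a1/\ell_a\le1$, and an evaluation oracle for one symmetric norm $\|\cdot\|_\circ$. The output is an ordering of the missing edges of $G$.*

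*Let $k\ge1$, and let $F$ be the first $\lfloor(1+\varepsilon)k\rfloor$ edges of the ordering, or all of them if there are fewer. Then for every rewiring $F^*$ with $|F^*|\le k$:*

*(i) $\sigma_2(G+F)\ge\sigma_2(G+F^*)/\Gamma$, $\ R_{\rm tot}(G+F)\le\Gamma R_{\rm tot}(G+F^*)$, and $\|\tau(G+F)\|_\circ\le\Gamma\|\tau(G+F^*)\|_\circ$.*

*(ii) For every $j\ge1$,*
$$\tau_{2j-1}(G+F)\le\Gamma\cdot\min\{\ell_{\lfloor\log j\rfloor},\ \log2k\}\cdot\tau_j(G+F^*).$$

*(iii) For every symmetric norm, $\|\tau(G+F)\|\le2\Gamma\log(2k)\,\|\tau(G+F^*)\|$.*

The competitor $F^*$ may be chosen separately for each budget, each norm and each eigenvalue, while the ordering stays fixed. With $\ell_a=2(a+1)^2$, the loss at the $j$th eigenvalue is $O(\log^2 2j)$, independently of $n$ and $k$.

The logarithm arises only because different competitors must be matched at the same time. Any one competitor can be matched on its whole spectrum with constant loss.

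**Theorem 3.2.** *For fixed $\varepsilon\in(0,1]$, given $G$ and $k$, one can compute in polynomial time a family of rewirings, each with at most $(1+\varepsilon)k$ edges, with the following property. For every $F^*$ with $|F^*|\le k$, some member $F$ satisfies $\tau_{2j-1}(G+F)\le\Gamma(\varepsilon)\,\tau_j(G+F^*)$ for all $j$.*

**Jacobians.** Consider linear diffusion $h(t)=e^{-tL_H}h(0)$ on a graph $H$. The distance of its Jacobian from uniform influence is
$$\Delta_H(t)=\sum_{u,v}\Big(\frac{\partial h_u(t)}{\partial h_v(0)}-\frac1n\Big)^2=\sum_{j<n}e^{-t/\tau_j(H)}.$$
Part (ii) compares these sums term by term, which gives a guarantee at every depth.

**Corollary 3.3.** *In Theorem 3.1, $\Delta_{G+F}(\Gamma\log(2k)\,t)\le2\Delta_{G+F^*}(t)$ for all $t\ge0$.*

**Comparison with GTR.** GTR also produces an ordering. Balic (2026) showed that its first two edges can be worse than the best two by an unbounded factor in total resistance. So it does not satisfy (i) for any $\varepsilon<1/2$.

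### 3.2. Total Resistance versus the Spectral Gap

By Theorem 3.1, the two standard objectives are compatible once a small fraction of extra edges is allowed. Without those edges they are not. Below, the *loss* of $F$ in an objective is the factor by which it is worse than the best rewiring with $k$ edges.

**Theorem 3.4.** *For all integers $s\ge1$ and $k\ge4s$, there is a graph on which every rewiring with at most $k+s$ edges loses $\Omega(k/s)$ in the spectral gap or $\Omega(s^2/k)$ in the total resistance.*

Taking $s=\lceil k^{2/3}\rceil$ gives a conflict of $\Omega(k^{1/3})$. Taking $s=\lceil\varepsilon k\rceil$ with $k$ large shows that $\Gamma(\varepsilon)=\Omega(1/\varepsilon)$.

### 3.3. The Price of Universality

**Theorem 3.5.** *For every $k\ge4$ there is a graph $G$ with the following property. For $B\ge1$, every rewiring $F$ with at most $Bk$ edges satisfies*
$$\sum_{0\le a\le\log k-2}\ \min_{|F^*|\le k}\frac{\tau_{2^a}(G+F^*)}{\tau_{2^{a+1}-1}(G+F)}=O(B).$$
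*Moreover, $F$ loses $\Omega(B^{-1}\log k)$ in some Ky Fan norm.*

So the logarithms in Theorem 3.1 are optimal, even for a single known budget and unlimited running time. The two theorems together give a characterization.

**Corollary 3.6.** *Fix $\varepsilon\in(0,1]$ and a positive sequence $(\ell_a)$. The following are equivalent.*

*(a) There is a constant $C$ such that every $G$ and $k$ admit a rewiring $F$ with at most $(1+\varepsilon)k$ edges and $\tau_{2j-1}(G+F)\le C\ell_{\lfloor\log j\rfloor}\tau_j(G+F^*)$ for all $j$ and all $|F^*|\le k$.*

*(b) $\sum_a1/\ell_a<\infty$.*

The factor $2$ in the index is also optimal as $\varepsilon\to0$.

**Proposition 3.7.** *For all integers $k\ge2$ and $0\le s\le k-2$ and every $C>0$, there is a graph $G$ with the following property. Every rewiring $F$ with at most $k+s$ edges either loses more than $C$ in the spectral gap or has*
$$\tau_{2k-s-2}(G+F)>C\min_{|F^*|\le k}\tau_{k+1}(G+F^*).$$

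These lower bounds are proved in Appendix B.

## 4. Constructing the Ordering

Set $\theta=1/\lceil14/\varepsilon\rceil$. Let $K$ range over the powers of two $1,2,4,\dots$ that are below $2n^2$. For each $K$ we find a fractional virtual node and round it to $O(K/\theta)$ links. We then order all the links and convert them into edges. We count arithmetic operations on real numbers.

**Step 1: a convex relaxation.** On a path, spreading a fraction of a link over every vertex is far more effective than any true rewiring. To rule this out, we discount each link by the amount of current its endpoint can carry into the graph. For $\mu>0$, define the ***capacity***
$$\kappa_v(\mu)=1/\big((L+\mu I)^{-1}\big)_{vv}\le\deg(v)+\mu.$$
Conductance above the capacity is worth only a constant factor, for all eigenvalues below $\mu$ at once.

**Lemma 4.1.** *If $x,y\ge0$ and $y_v\ge\min\{x_v,\kappa_v(\mu)\}$ for all $v$, then $\nu_y(\lambda/8)\le\nu_x(\lambda)$ for all $0<\lambda\le\mu$.*

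Let $r=2K/\theta$. Put $\mu_K=\sigma_{r+1}(G)$ if $r<n$, and $\mu_K=n$ otherwise. With $c_v=\min\{1,\kappa_v(\mu_K)\}$, our relaxation is the simplex
$$\mathcal P_K=\Big\{y\ge0:\sum_vy_v/c_v\le4K\Big\}.$$

**Lemma 4.2.** *In time $n^{O(1/\theta)}$ one can compute a finite set $\mathcal Y_K\subset\mathcal P_K$ with the following property. For every $F^*$ with $|F^*|\le K$, some $y^*\in\mathcal Y_K$ satisfies*
$$\tau_{1+\lfloor(1+4\theta)(j-1)\rfloor}(y^*)\le(32/\theta)\,\tau_j(G+F^*)\quad\text{for all } j.$$

**Step 2: rounding.**

**Lemma 4.3.** *Given $y\in\mathcal P_K$, one can compute in polynomial time a multiset $u$ of exactly $18K/\theta$ links with $\nu_u(\lambda/2)\le\nu_y(\lambda)$ for all $\lambda>0$.*

**Step 3: ordering the links.** This is the main step. The rounded solutions are much too large, and those for different $K$ are unrelated. The next lemma fixes both problems.

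**Lemma 4.4.** *For each $K$, let $u_K$ be a multiset of $18K/\theta$ links. In polynomial time one can order all of these links so that the following holds. For every $K$ and every integer $m\in[K/2,2K]$, the multiset $x$ of the first $m+1$ links satisfies*
$$\nu_x(\lambda/\Lambda)\le\nu_{u_K}(\lambda)+\big((1+4\theta)N_\emptyset(\lambda)-m\big)_+\quad\text{for all }\lambda>0,$$
*where $\Lambda=\exp(O(\theta^{-1}\log\theta^{-1}))$.*

By (1), any $m$ edges leave at least $N_\emptyset(\lambda)-m$ nonzero eigenvalues below $\lambda$. The error term is thus essentially the one forced by interlacing.

*Sketch of proof.* We delete links in rounds and then reverse the order. Each link owns the region from which a random walk reaches it before any other link with probability above $1/2$. These regions are disjoint. Deleting a weakly coupled set of links changes the scale by a constant, and creates at most one slow mode for each deleted link whose region is itself slow. By (3), at most $N_\emptyset(\lambda)+1$ regions are slow at scale $\lambda$. One score ranks the regions for all $\lambda$, so slow regions can be spared until almost nothing else is left. The full proof is in Appendix A.4.

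**Step 4: from links to edges.**

**Lemma 4.5.** *Given a list of links, one can compute in polynomial time an ordering of the missing edges with the following property. If $x$ consists of the first $m+1$ links and $F$ of the first $m$ edges, then $N_F(\lambda/1100)\le\nu_x(\lambda)$ for all $0<\lambda\le n$.*

The last three lemmas combine as follows.

**Proposition 4.6.** *Given any points $y_K\in\mathcal P_K$, one can compute in polynomial time an ordering of the missing edges with the following property. Let $k\le n^2$ and $k\le K<2k$, let $F$ be the first $m=\lfloor(1+\varepsilon)k\rfloor$ edges, and let $|F^*|\le k$. Then, for all $j$,*
$$\tau_{2j-1}(G+F)\le2200\Lambda\cdot\max\big\{\tau_{1+\lfloor(1+6\theta)(j-1)\rfloor}(y_K),\ \tau_j(G+F^*)\big\}.$$

*Proof.* Round each $y_K$ to $u_K$ by Lemma 4.3, and apply Lemmas 4.4 and 4.5. If $j>k$, then (1) gives
$$\tau_{2j-1}(G+F)\le\tau_{j+k}(G)\le\tau_j(G+F^*).\tag{5}$$
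The case $j\ge n$ is trivial. Otherwise put $d=j-1<k$, and let $1/\lambda$ be the maximum in the statement. Then $\lambda\le n$, $\nu_{y_K}(\lambda)\le(1+6\theta)d$, and $N_\emptyset(\lambda)\le k+d$. The first $m+1$ links $x$ therefore satisfy
$$\nu_x\big(\lambda/(2\Lambda)\big)\le(1+6\theta)d+\big((1+4\theta)(k+d)-m\big)_+.$$
If the positive part vanishes, the right side is at most $2d$. If not, it is less than $2d+14\theta k-\varepsilon k+1\le2d+1$. The left side is an integer, so it is at most $2d$. Lemma 4.5 now gives $N_F(\lambda/(2200\Lambda))\le2d$, which is the claim. ∎

*Proof of Theorem 3.2.* We may assume $k\le n^2$. Take $k\le K<2k$. Apply Proposition 4.6 once for each $y_K\in\mathcal Y_K$, with all other points equal to zero, and use Lemma 4.2. ∎

*Proof of Theorem 3.1.* Let $d(j)$ be the least member of $\{0\}\cup\{\lfloor(1+\theta)^i\rfloor:i\ge0\}$ that is at least $\lfloor(1+4\theta)(j-1)\rfloor$. Then
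$$j-1\le d(j)\le(1+6\theta)(j-1).$$
In particular, $d(j)$ takes $O(1/\theta)$ distinct values on each range $2^a\le j<2^{a+1}$.

Fix $K$. Let $y^{(d)}$ minimize $\tau_{d+1}(y)$ over $\mathcal Y_K$. Let $\bar y_a$ be the average of $y^{(d)}$ over the distinct values $d=d(j)$ with $2^a\le j<2^{a+1}$. Let $y'$ and $y''$ minimize $\|\tau(y)\|_1$ and $\|\tau(y)\|_\circ$ over $\mathcal Y_K$. Set
$$y_K=\frac15\Big(y'+y''+\bar y_0+\sum_{a=0}^{\log K}\Big(\frac1{\ell_a}+\frac1{\log2K}\Big)\bar y_a\Big).$$
The coefficients sum to at most $1$, so $y_K\in\mathcal P_K$. Output the ordering of Proposition 4.6.

If $k>n^2$, then $G+F$ is complete and there is nothing to prove. Otherwise take $k\le K<2k$, and let $y^*$ be given by Lemma 4.2.

For (ii), by (5) we may assume $j\le k$. Let $a=\lfloor\log j\rfloor$. Then $y_K\ge p\,y^{(d(j))}$ with $p=\Omega(\theta(1/\ell_a+1/\log2k))$. By (4) and the choice of $y^{(d(j))}$,
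$$\tau_{d(j)+1}(y_K)\le\frac1p\,\tau_{d(j)+1}(y^*)\le\frac{32}{\theta p}\,\tau_j(G+F^*).$$
Proposition 4.6 now gives (ii), and (iii) follows from (2). For $j=1$ we may take $p=1/5$, which gives the claim about $\sigma_2$.

Finally, let $\|\cdot\|$ be $\|\cdot\|_1$ or $\|\cdot\|_\circ$. By (4), Lemma 4.2 and (2),
$$\|\tau(y_K)\|\le5\|\tau(y^*)\|\le(320/\theta)\|\tau(G+F^*)\|.$$
Proposition 4.6 and (2) give $\|\tau(G+F)\|\le4400\Lambda\,(\|\tau(y_K)\|+\|\tau(G+F^*)\|)$. This completes (i). ∎

## 5. Concluding Remarks

The spectral gap and the total resistance are different objectives at an exact budget, but a small fraction of extra edges serves both. Serving the whole spectrum costs a factor $\Theta(\log k)$. Serving all budgets with one ordering costs only a further constant.

**Limitations and future work.** Our constant is $\Gamma(\varepsilon)=\exp(O(\varepsilon^{-1}\log(2/\varepsilon)))$, far above the lower bound $\Omega(1/\varepsilon)$, and the algorithm is not practical as stated. The results concern the unnormalized Laplacian, and the rewiring may create vertices of high degree. They bound spectral measures of oversquashing and say nothing directly about the accuracy of a trained network. It would be useful to have a version with bounded added degrees, and to know whether $1/3$ is the true exponent of the conflict in Section 3.2.

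## A. Proofs

### A.1. Proof of Lemma 4.1

Write $\kappa_v=\kappa_v(\mu)$ and $U=\{v:y_v<x_v\}$, so that $y_v\ge\kappa_v$ on $U$. The function $\varphi_v=\kappa_v(L+\mu I)^{-1}1_v$ satisfies $\varphi_v(v)=1$ and $\mathcal E(\varphi_v)+\mu\|\varphi_v\|^2=\kappa_v$.

Given $f$, let $h$ be the pointwise maximum of $|f(v)\varphi_v|$ over $v\in U$, with $h=0$ if $U$ is empty. For any vertices $a,b$,
$$h(a)^2\le\sum_{v\in U}f(v)^2\varphi_v(a)^2,\qquad(h(a)-h(b))^2\le\sum_{v\in U}f(v)^2(\varphi_v(a)-\varphi_v(b))^2.$$
Summing over vertices and edges gives
$$\mathcal E(h)+\mu\|h\|^2\le\sum_{v\in U}y_vf(v)^2.\tag{6}$$

Define $Tf=\operatorname{sign}(f)(|f|-h)_+$ pointwise. The map $T$ is continuous and odd. The function $Tf$ vanishes on $U$, and it satisfies $|Tf|\le|f|$ and $|f-Tf|\le h$. The expression $\operatorname{sign}(s)(|s|-t)_+$ is $1$-Lipschitz in each of $s\in\mathbb R$ and $t\ge0$. Hence $\mathcal E(Tf)\le2\mathcal E(f)+2\mathcal E(h)$. Using (6) on $U$, and $x_v\le y_v$ off $U$, we obtain
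$$\mathcal E_x(Tf)\le2\mathcal E_y(f).$$

Suppose $\mathcal E_y(f)<(\lambda/8)\|\Pi f\|^2$. By (6) and $\lambda\le\mu$, we have $\|h\|\le\|\Pi f\|/2$. So $\|\Pi Tf\|\ge\|\Pi f\|/2$, and therefore $\mathcal E_x(Tf)<\lambda\|\Pi Tf\|^2$. In particular, $Tf$ has a nonzero projection onto the negative eigenspace of $L+\operatorname{diag}x-\lambda\Pi$.

We have constructed a continuous, odd, nowhere zero map from the unit sphere of a space of dimension $\nu_y(\lambda/8)$ into a space of dimension $\nu_x(\lambda)$. By the Borsuk–Ulam theorem, the first dimension is at most the second. ∎

### A.2. Proof of Lemma 4.2

We first show that some $y\in\mathcal P_K$ satisfies
$$\nu_y(\lambda/8)\le(1+\theta)N_{F^*}(\lambda)\quad\text{for all }0<\lambda\le n.\tag{7}$$
Let $x_v=2\deg_{F^*}(v)$ and $y_v=c_vx_v$. Then $y\in\mathcal P_K$, and $y_v\ge\min\{x_v,\kappa_v(\mu_K)\}$ because $x_v$ is an integer. Also $L_{F^*}\preceq\operatorname{diag}x$, so $\nu_x\le N_{F^*}$. Lemma 4.1 proves (7) for $\lambda\le\mu_K$.

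If $\mu_K<\lambda\le n$, then $N_\emptyset(\lambda)\ge2K/\theta$, and so $N_{F^*}(\lambda)\ge K/\theta$ by (1). Hence
$$\nu_y(\lambda/8)\le N_\emptyset(\lambda)\le N_{F^*}(\lambda)+K\le(1+\theta)N_{F^*}(\lambda).$$

Now consider the $O(\log n)$ scales $\lambda_s=2^sn^{-2}\le n$ with $s\ge0$. Enumerate all nondecreasing sequences $(d_s)$ with values in $\{0\}\cup\{(1+\theta)^i\le2n:i\ge0\}$. There are $n^{O(1/\theta)}$ of them. For each, consider the semidefinite program in $y\in\mathcal P_K$ and matrices $Z_s$ with constraints
$$Z_s\succeq0,\qquad Z_s1=0,\qquad\operatorname{tr}Z_s\le d_s,\qquad L+\operatorname{diag}y\succeq\frac{\lambda_s}8(\Pi-Z_s)\quad\text{for all } s.$$
Let $\mathcal Y_K$ contain one solution $y$ of each feasible program. The feasible regions are bounded, and inverse-polynomial accuracy suffices: since $n^{-2}\Pi\preceq L$, an error of $n^{-2}\Pi$ in the last constraint would only double the constant $32$.

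Given $F^*$, choose $d_s$ to be the least allowed value that is at least $(1+\theta)N_{F^*}(\lambda_s)$. This program is feasible. Take $y$ from (7), and let $Z_s$ project onto the eigenvectors of $L_y$ with eigenvalues in $(0,\lambda_s/8)$.

Let $(y^*,Z_s)$ be any solution. At most $(1+\theta)d_s$ eigenvalues of $Z_s$ exceed $1/(1+\theta)$. If $f$ is orthogonal to their eigenvectors, then $f^TZ_sf\le\|\Pi f\|^2/(1+\theta)$, so $\mathcal E_{y^*}(f)\ge(\theta\lambda_s/16)\|\Pi f\|^2$. Thus
$$\nu_{y^*}(\theta\lambda_s/16)\le(1+\theta)^3N_{F^*}(\lambda_s)\le(1+4\theta)N_{F^*}(\lambda_s).$$
For $j<n$, apply this to the largest $\lambda_s\le1/\tau_j(G+F^*)$, for which $N_{F^*}(\lambda_s)\le j-1$. The case $j\ge n$ is trivial. ∎

### A.3. Proof of Lemma 4.3

If $y=0$, any $u$ works. Otherwise let $Y=\operatorname{diag}y$, so that $L+Y\succ0$. Put $q=3K/\theta$. We first show that
$$\operatorname{tr}\big(Y(L+Y)^{-1}\big)\le q.\tag{8}$$
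Let $Q$ project onto the eigenvectors of $L$ with eigenvalues below $\mu_K$. It has rank at most $2K/\theta$, and $L+\mu_KQ\succeq(L+\mu_KI)/2$. Put
$$W_1=Y^{1/2}(L+Y)^{-1}Y^{1/2},\qquad W_2=Y^{1/2}(L+\mu_KQ+Y)^{-1}Y^{1/2}.$$
Then $0\preceq W_2\preceq W_1\preceq I$, and $W_1-W_2$ has rank at most $2K/\theta$. Also $\operatorname{tr}W_2\le2\sum_vy_v/\kappa_v(\mu_K)\le8K$. So $\operatorname{tr}W_1\le2K/\theta+8K\le q$, which is (8).

Starting from $A=L+Y$, we maintain $A\succ0$ and $\operatorname{tr}(YA^{-1})\le q$. Let $\delta=1/(3q)$ and $A'=A-\delta Y$. Since $Y\preceq qA$, we have $A'\succeq\frac23A$, and so $\operatorname{tr}(YA'^{-1})\le3q/2$. With $\Psi=\operatorname{tr}((YA'^{-1})^2)$,
$$\operatorname{tr}(YA'^{-1})-\operatorname{tr}(YA^{-1})=\delta\operatorname{tr}(YA^{-1}YA'^{-1})\le\delta\Psi.$$
By the Sherman–Morrison formula, adding $c_v1_v1_v^T$ to $A'$ lowers $\operatorname{tr}(YA'^{-1})$ by
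$$\frac{c_v(A'^{-1}YA'^{-1})_{vv}}{1+c_v(A'^{-1})_{vv}}.$$
With weights $y_v/c_v$, the numerators sum to $\Psi$ and the denominators sum to at most $4K+3q/2\le1/\delta$. So some $v$ gives a decrease of at least $\delta\Psi$. Add a link at that $v$ to $u$, and replace $A$ by $A'+c_v1_v1_v^T$.

After $6q=18K/\theta$ steps, positivity of $A$ and $c_v\le1$ give $L+\operatorname{diag}u\succeq Y$. Hence $2(L+\operatorname{diag}u)\succeq L+Y$, which implies the lemma. ∎

### A.4. Proof of Lemma 4.4

**Scores.** Let $P$ be a set of $t\ge2$ links, where links at the same vertex are regarded as distinct. Form $\hat G$ by attaching a new leaf $p$ to the endpoint $v_p$ of each link $p\in P$. Let $\hat{\mathcal E}$ be the energy on $\hat G$. Norms of functions are still taken over $V$ only.

Let $h_p$ be harmonic on $V$, equal to $1$ at $p$, and equal to $0$ at the other leaves. Then $h_p\ge0$ and $\sum_ph_p=1$. Let $S$ be the Schur complement of the Laplacian of $\hat G$ onto $P$. It is a weighted Laplacian with $S_{pp}=\hat{\mathcal E}(h_p)\in[1/(n+1),1]$. Every $f$ on $\hat G$ satisfies $\hat{\mathcal E}(f)\ge f_P^TSf_P$.

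The functions $g_p=(2h_p-1)_+$ have disjoint supports, agree with $h_p$ on the leaves, and satisfy $\hat{\mathcal E}(g_p)\le4S_{pp}$. Define the *score* of $p$ as $\|g_p\|^2/S_{pp}$. Call $p$ *$\lambda$-slow* if its score exceeds $8/\lambda$. In that case $\mathcal E(g_p|_V)<(\lambda/2)\|g_p\|^2$. By (3),
$$\#\{p\in P:p\text{ is }\lambda\text{-slow}\}\le N_\emptyset(\lambda)+1.\tag{9}$$

**Deleting links.** Call $R\subset P$ *weakly coupled* if $\sum_{q\in R\setminus\{p\}}|S_{pq}|\le\frac23S_{pp}$ for every $p\in R$. This property passes to subsets. We claim that a weakly coupled $R$ satisfies
$$\nu_{P\setminus R}(\lambda/121)\le\nu_P(\lambda)+\#\{p\in R:p\text{ is }\lambda\text{-slow}\}.\tag{10}$$

Extend $f\in\mathbb R^V$ to $\hat G$ by $f(p)=f(v_p)$ on $R$ and $f(p)=0$ on $P\setminus R$. Then $\hat{\mathcal E}(f)=\mathcal E_{P\setminus R}(f)$. By weak coupling,
$$\sum_{p\in R}S_{pp}f(p)^2\le3f_P^TSf_P\le3\hat{\mathcal E}(f).\tag{11}$$
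Let $\psi=\sum_{p\in R}f(p)g_p$ and $f'=f-\psi$. By (3) and (11), $\hat{\mathcal E}(\psi)\le24\hat{\mathcal E}(f)$. The function $f'$ vanishes on every leaf, so
$$\mathcal E_P(f'|_V)=\hat{\mathcal E}(f')\le(1+\sqrt{24})^2\,\hat{\mathcal E}(f)\le36\hat{\mathcal E}(f).$$

Impose two sets of linear conditions on $f$. First, $f(p)=0$ for every $\lambda$-slow $p\in R$. Second, $f'|_V$ lies in a fixed subspace of codimension $\nu_P(\lambda)$ on which $\mathcal E_P\ge\lambda\|\Pi\,\cdot\,\|^2$.

The first set, together with disjointness of the supports and (11), gives $\|\psi\|^2\le24\hat{\mathcal E}(f)/\lambda$. The second gives $\|\Pi f'\|^2\le36\hat{\mathcal E}(f)/\lambda$. Hence $\|\Pi f\|^2\le121\,\mathcal E_{P\setminus R}(f)/\lambda$. Counting the conditions proves (10).

**The algorithm.** Start with the disjoint union $P$ of all the $u_K$. While $t=|P|\ge2$, perform the following round.

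1. *Protect* the links of every $u_K$ with $|u_K|\le\theta(t-1)$. The sizes are geometric, so at most $2\theta(t-1)$ links are protected.
2. Compute the scores for the current $P$. Take as *candidates* the $1+\lfloor\theta(t-1)\rfloor$ unprotected links of least score.
3. Split the candidates into two weakly coupled sets, and delete the links of the larger set one at a time.

To find the split, start from any bipartition. While some $p$ violates weak coupling in its part, move it to the other part. Each move raises the weight of the cut by at least $S_{pp}/3\ge1/(3n+3)$. The total weight is at most $t$, so there are polynomially many moves.

Output the last remaining link, followed by the others in reverse order of deletion. The first $m+1$ links are then exactly those present when $m+1$ remain.

**Analysis.** Fix $K$, $m$ and $\lambda$. Consider the first round in which $u_K$ is unprotected. At its start, $P$ contains $u_K$. So $\nu_P(\lambda)\le\nu_{u_K}(\lambda)$ and $t\ge m+1$. Also
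$$t-1<18K/\theta^2\le36m/\theta^2.$$
Each round multiplies $t-1$ by at most $1-\theta/2$. We therefore reach $m+1$ links within $J=1+\lceil(2/\theta)\ln(36/\theta^2)\rceil$ rounds, of which the last may be partial.

Apply (10) to these rounds at the successive scales $\lambda,\lambda/121,\lambda/121^2,\dots$, and let $\Lambda=121^J$. A link that is slow at a smaller scale is also $\lambda$-slow. Thus $\nu_x(\lambda/\Lambda)\le\nu_{u_K}(\lambda)+b$, where $b$ counts the links deleted in these rounds that were $\lambda$-slow at the start of their round.

If a candidate in some round is $\lambda$-slow, then so is every unprotected link that is not a candidate. That gives at least $1+(1-3\theta)(t-1)$ slow links. By (9), such a round starts with
$$t-1\le\frac{N_\emptyset(\lambda)}{1-3\theta}\le(1+4\theta)N_\emptyset(\lambda).$$
From the start of the first such round until $m+1$ links remain, at most $((1+4\theta)N_\emptyset(\lambda)-m)_+$ links are deleted. This bounds $b$. ∎

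### A.5. Proof of Lemma 4.5

Let $z$ be the endpoint of the first link. We process the links in order and *request* pairs of vertices. A requested pair is appended to the ordering unless it is a loop, is an edge of $G$, or is already listed. Missing edges that are never requested go at the end. Each vertex collects *helpers*, and the *load* of $w$ is the number of vertices that it helps.

- At the first link at a vertex $v\ne z$, request $\{v,z\}$.
- At every fourth link at a vertex $v$, if $v$ has fewer than $\lfloor n/2\rfloor$ helpers, give it a new helper $w$. Choose $w$ of least load among the vertices that do not yet help $v$. Request $\{v,w\}$, $\{w,z\}$, and the next pair in the lexicographic enumeration of $V\times V$.

Consider the moment after $m+1$ links. A vertex with $x_v\ge1$ has made at most $1+3\lfloor x_v/4\rfloor\le x_v$ requests, and $z$ has made at most $x_z-1$. So there have been at most $m$ requests, and every requested pair of distinct vertices is an edge of $G+F$. Write $\mathcal E'$ for the energy of $G+F$.

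Let $H$ be the total number of helper assignments. More than $n/2$ vertices are eligible at each assignment, so every load is at most $\beta=1+2H/n$. Let $W$ be the set of vertices that have a link or a positive load. We claim that for every $f$ there is an $a\in\mathbb R$ with
$$\beta\sum_{w\in W}(f(w)-a)^2\le10\,\mathcal E'(f).$$
If $H<n$, take $a=f(z)$. Then $\beta\le3$, and every vertex of $W\setminus\{z\}$ is adjacent to $z$. If $H\ge n$, let $a$ be the mean of $f$. Then $d=\lfloor H/n\rfloor$ vertices are adjacent to all others, so $d\|\Pi f\|^2\le2\mathcal E'(f)$, while $\beta\le5d$.

If $x_v\ge1$, let $y_v$ be one plus the number of helpers of $v$, and otherwise let $y_v=0$. For each helper $w$ of $v$, use
$$(f(v)-a)^2\le2(f(v)-f(w))^2+2(f(w)-a)^2.$$
Each unordered pair occurs at most twice, so
$$\sum_vy_v(f(v)-a)^2\le4\mathcal E'(f)+3\beta\sum_{w\in W}(f(w)-a)^2\le34\,\mathcal E'(f).$$
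Hence $L_{4y}\preceq137(L+L_F)$. Finally, $4y_v\ge\min\{x_v,2n\}\ge\min\{x_v,\kappa_v(n)\}$. Lemma 4.1 with $\mu=n$ gives
$$N_F(\lambda/1100)\le\nu_{4y}(\lambda/8)\le\nu_x(\lambda).\qquad∎$$

## B. Counterexamples to Stronger Guarantees

An *$(M,\rho)$-lollipop* is a clique on $M\ge2$ vertices, one of which is joined to a hub $z$ by a path of $\rho$ edges. Each graph below consists of lollipops that share only $z$. The competitors $F^*$ add edges only from $z$ to clique vertices.

Deleting $z$ from the Laplacian of $G+F^*$ leaves one block for each lollipop. By interlacing, $\tau_j(G+F^*)$ is at most the $j$th largest among the eigenvalues of all the inverse blocks. The diagonal entries of an inverse block are the effective resistances $R_{v,z}$. We use three estimates.

- **(L1)** The trace of an inverse block is at most $(M+\rho)(\rho+1)$, because resistance is at most distance.
- **(L2)** If $x\ge1$ clique vertices are adjacent to $z$, the trace is at most $M/x+\rho^2+2$. Indeed, spreading a unit flow evenly over these $x$ vertices shows that $R_{v,z}\le2/M+1/x$ on the clique.
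- **(L3)** The second largest eigenvalue of an inverse block is at most $\rho^2+2$. To see this, also delete the vertex where the path meets the clique. The resulting inverse has trace at most $\rho^2+2$, and interlacing applies.

### B.1. Proof of Theorem 3.4

Take $N=k-2s$ small lollipops with parameters $(k^2,2k)$. Take two large ones with parameters $(k^4,1)$, and call their cliques $A_1$ and $A_2$.

Adding $\lfloor k/2\rfloor$ edges to each large clique gives $\tau_1=O(k^3)$, by (L1) and (L2). Adding one edge to each small clique and $s$ edges to each large one gives $\|\tau\|_1=O(k^4/s)$, by (L2).

Now let $|F|\le k+s$. The *head* of a small lollipop is the set of its vertices at distance more than $k$ from $z$ in $G$. Take a maximum matching between heads and edges of $F$, where a head may be matched to an edge that has an endpoint in it.

*Case 1: the matching has size less than $N-s$.* Let $g_i$ rise linearly from $0$ to $1$ along the last $k$ edges of the $i$th small path, equal $1$ on its clique, and vanish elsewhere. It is supported on the $i$th head. On the span of the $g_i$, the Rayleigh quotient in $G$ is at most $k^{-3}$.

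Consider the matrix of differences of the $g_i$ across the edges of $F$. A nonzero minor yields a matching of the same size, so the rank is less than $N-s$. Hence $F$ contributes no energy on a subspace of dimension $s+1$. It follows that $\tau_s(G+F)\ge k^3$, and so $\|\tau(G+F)\|_1\ge sk^3$. The loss in total resistance is $\Omega(s^2/k)$.

*Case 2: the matching has size at least $N-s$.* Then at most $4s$ edges of $F$ are unmatched. Let $\bar g_i$ rise linearly from $0$ to $1$ along the first $k$ edges of the $i$th small path, equal $1$ on its head, and vanish elsewhere. For $\alpha\in[0,1]^N$, the function $f_\alpha=1_{A_1}+\sum_i\alpha_i\bar g_i$ takes values in $[0,1]$.

Define a continuous map $\alpha\mapsto\alpha'$ of the cube to itself. If head $i$ is matched to $\{v_i,w_i\}$ with $v_i$ in the head, put $\alpha'_i=f_\alpha(w_i)$. Otherwise put $\alpha'_i=0$. By Brouwer's theorem there is a fixed point $\alpha$, and at it the matched edges carry no energy.

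The energy of $f_\alpha$ in $G+F$ is therefore at most $1+N/k+4s\le6s$. Since $f_\alpha$ is $1$ on $A_1$ and $0$ on $A_2$, we have $\|\Pi f_\alpha\|^2\ge k^4/2$. Thus $\tau_1(G+F)\ge k^4/(12s)$, and the loss in the gap is $\Omega(k/s)$. ∎

### B.2. Proof of Theorem 3.5

Let $H=\lfloor\log k\rfloor$. For $1\le h\le H$, *class $h$* consists of $2^h$ lollipops with parameters $(M_h,1)$, where $M_h=\lceil k^32^{-3h/2}\rceil\ge2k$. Put $T_i=k^22^{-i/2}$.

For $1\le i\le H$, let $F_i^*$ add $\lfloor k2^{-h-|h-i|/4}/12\rfloor$ edges to each clique of class $h$. Since $\sum_h2^{-|h-i|/4}\le12$, it has at most $k$ edges. Counting the original edge as well, (L2) bounds the trace of each inverse block of class $h$ by
$$O\big(k^22^{-h/2+|h-i|/4}\big).$$
For $h\ge i$ this is $O(T_i)$. Over all blocks with $h<i$, the traces sum to $O(k^22^{i/4}\sum_{h<i}2^{h/4})=O(2^iT_i)$. Hence
$$\sum_{j\le2^i}\tau_j(G+F_i^*)=O(2^iT_i).\tag{12}$$

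Now let $|F|\le Bk$, and let $k_i$ be the sum of the $F$-degrees in class $i$. Put $q_i=(2^i+2k_i)/k$, so that $\sum_iq_i\le6B$. More than half of the cliques in class $i$ have total $F$-degree at most $2k_i/2^i$. Their indicator functions have Rayleigh quotients at most
$$(1+2k_i/2^i)/M_i\le q_i/T_i.$$
There are at least $2^{i-1}+1$ of them, so (3) gives
$$\tau_{2^{i-1}}(G+F)\ge T_i/(2q_i).\tag{13}$$

By (12) and (13), $F$ loses $\Omega(1/q_i)$ in the Ky Fan norm of order $2^i$. Some $q_i$ is at most $6B/H$, which proves the second claim.

For the first claim, take $i=a+2$. Then (12) gives $\tau_{2^a}(G+F_i^*)=O(T_i)$, and (13) gives $\tau_{2^{a+1}-1}(G+F)\ge T_i/(2q_i)$. The $a$th term of the sum is therefore $O(q_{a+2})$, and the sum is $O(B)$. ∎

### B.3. Proof of Proposition 3.7

Take $k$ large lollipops with parameters $(\rho^3,\rho)$ and $k$ small ones with parameters $(\rho^2,\rho)$. Adding one edge to each large clique gives $\tau_1=O(\rho^3)$, by (L1) and (L2). Adding one edge to each small clique gives $\tau_{k+1}=O(\rho^2)$, by (L2) and (L3).

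Let $|F|\le k+s\le2k$. Each path has a subpath of at least $\rho/(5k)$ edges with no endpoint of $F$ in its interior. Removing the edges and interiors of these subpaths cuts $G$ into $2k+1$ pieces. The edges of $F$ join the pieces into at least $k-s+1$ connected groups.

For each group that does not contain $z$, take the function that is $1$ on its pieces, linear on their subpaths, and $0$ elsewhere. These functions have disjoint supports, and each has energy at most $10k^2/\rho$ in $G+F$.

If two of these groups contain a large clique, then (3) gives $\tau_1(G+F)\ge\rho^4/(20k^2)$.

Otherwise, at least $k-s-1$ groups contain neither $z$ nor a large clique. Their functions and the indicators of the $k$ large cliques have disjoint supports and Rayleigh quotients at most $10k^2/\rho^3$. By (3), $\tau_{2k-s-2}(G+F)\ge\rho^3/(20k^2)$.

In both cases the relevant ratio is $\Omega(\rho/k^2)$, which exceeds $C$ when $\rho$ is large. ∎
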